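# What Does It Cost to Teach? A Universal Regret Exponent for Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the cooperative bandit of Stone and Kraus, an informed teacher can influence a greedy teammate only by giving up payoff to demonstrate an arm. We determine the optimal team regret up to constant factors, for every horizon, every cost of teaching, and all light-tailed arms with close means. A one-line teaching rule attains it. The worst-case regret over $T$ rounds is $\Theta(T^\alpha)$, where $\alpha$ depends on the payoff distributions only through the ratio of their variances. As this ratio varies, $\alpha$ takes every value between $1/3$ and $2/3$. For binary arms, and for normal arms of equal variance, $0.42<\alpha<1/2$. The exponent comes from the survival probability of a clock driven by the sign of a Brownian motion.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

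**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, bandits, teaching, persistence exponents

## 1. INTRODUCTION

An orchard owns an old picking robot that knows two groves and always visits the one that has paid better on average. Nobody can change its software. The owner buys a second robot, which knows the true yields and can also reach a third, richer grove. The robots work alternate shifts and see each other's harvests, but they cannot talk.

When the old robot favors the wrong grove, the new one can spend a shift in the right grove to set an example. The example costs fruit, and a bad harvest may deepen the misunderstanding. How much is lost over a season because the new robot cannot simply say which grove is better? And when should it give up?

Stone and Kraus [14] introduced this problem as a basic model of *ad hoc teamwork*. For discrete payoffs they gave a dynamic program, whose running time is exponential in the numbers of arms and outcomes. For normal payoffs they solved the last round and tested three heuristics, none of which was consistently best. They left open the search for a principled strategy that performs well throughout. To our knowledge, even the order of growth of the optimal loss has remained unknown.

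In this paper we find that order of growth, together with a strategy that is optimal up to a constant factor. The strategy teaches whenever the learner is about to err, until the number of errors exceeds a break-even budget.

The growth rate is not the one that a confidence interval suggests. If the learner's arms differ in mean by $\Delta$, separating them takes about $\Delta^{-2}$ samples. Balancing this against the cost $\Delta T$ of giving up suggests a worst-case loss of $T^{2/3}$. But a greedy learner stops sampling an arm that looks bad, so the teacher can often win its allegiance long before the evidence is conclusive. We show that the chance of the contest lasting $n$ lessons decays as $n^{-\theta}$, for an exponent $\theta$ determined by the variance ratio. No teacher can improve this exponent, and the worst-case loss is of order $T^{2(1-\theta)/3}$.

Section 2 gives the model and the main theorem. Section 3 reduces the theorem to an estimate for a random staircase. Section 4 identifies the exponent for normal arms, and Section 5 transfers it to other distributions. Section 6 treats additional arms, Section 7 discusses related work, and Section 8 concludes.

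## 2. FORMALISM

There are $T$ rounds. In each, the *teacher* pulls Arm$_*$, Arm$_1$ or Arm$_2$, and then the *learner* pulls Arm$_1$ or Arm$_2$. Payoffs are independent, and both agents see them. Our notation and assumptions are as follows.

- The means satisfy $\mu_*\ge\mu_1>\mu_2$. We write $c=\mu_*-\mu_1$ and $\Delta=\mu_1-\mu_2$.
- Arm$_i$ has been pulled $n_i$ times, with sample average $\bar x_i$. Play starts with one observation of each of the learner's arms.
- The learner pulls the arm with the larger sample average. Ties may be broken in any way.
- Payoffs are scaled so that Arm$_1$ has variance $1$. Arm$_2$ has variance $\sigma^2$, and $v=1/\sigma^2$ is the variance ratio.
- For some constant $M$, we have $1/M\le\sigma\le M$ and $\mathbb E\exp(|\text{payoff}-\mu_i|/M)\le2$ for $i=1,2$.

The last assumption covers normal arms and nondegenerate bounded arms. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $M$, unless we say otherwise.

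A *lesson* is a pull of Arm$_1$ by the teacher. A *mistake* is a pull of Arm$_2$ by the learner. The *loss* of a play is $c$ per lesson, $\Delta$ per mistake, and $c+\Delta$ per pull of Arm$_2$ by the teacher. The *regret* $R(\pi)$ of a teacher policy $\pi$ is its expected loss. Equivalently, it is the shortfall from $T(\mu_*+\mu_1)$, the payoff of a pre-coordinated team. Let $R^*$ be the infimum of $R(\pi)$ over all teachers, who may use full knowledge of the distributions.

Put
$$B=\frac{\Delta T}{c+\Delta},\qquad H=\min\{\Delta^{-2},B\},\qquad \kappa(a)=\frac1\pi\arctan\frac1{\sqrt a}.$$
The **budget rule** $\pi_B$ is:

> Pull Arm$_1$ if $\bar x_1\le\bar x_2$ and $n_2\le B$. Otherwise pull Arm$_*$.

**THEOREM 2.1.** *There are a continuous function $\theta:(0,\infty)\to(0,\frac12)$ and a constant $\Delta_0=\Delta_0(M)>0$ such that, for all $T\ge1$, $c\ge0$ and $0<\Delta\le\Delta_0$,*
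$$R^*\asymp R(\pi_B)\asymp(c+\Delta)\min\{H,\,H^{1-\theta(v)}\}.\tag{1}$$
*For $\Delta>\Delta_0$, we have $R(\pi_B)\lesssim1+c$ at every horizon. The exponent satisfies*
$$\kappa(v)<\theta(v)\le\kappa\!\left(\tfrac12(\sqrt{1+v}-1)\right).\tag{2}$$

**COROLLARY 2.2.** *Fix $c>0$ and the centered payoff distributions. With constants that may also depend on $c$,*
$$\sup_{\Delta>0}R^*\asymp T^{\alpha(v)},\qquad\alpha(v)=\tfrac23(1-\theta(v)).$$
*The function $\alpha$ takes every value in $(\frac13,\frac23)$, and $0.42<\alpha(1)<\frac12$. The worst case over binary arms with success probabilities in $[\frac14,\frac34]$ is also of order $T^{\alpha(1)}$.*

**Proof.** We always have $H\le(T/c)^{2/3}$, and $\Delta=\Delta_0T^{-1/3}$ gives $H\asymp T^{2/3}$. By (2), $\theta(v)$ tends to $\frac12$ as $v\to0$ and to $0$ as $v\to\infty$, while $\frac14<\theta(1)<0.365$. Binary arms have $v=1+O(\Delta)$. Since $H\le\Delta^{-2}$, the continuity estimate in Theorem 4.3 gives $H^{\theta(v)}\asymp H^{\theta(1)}$ whenever $H\ge1$. □

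## 3. ARBITRARY DISTRIBUTION ARMS

### 3.1 Play follows a staircase

Write each arm's payoffs on a tape in advance. Let $X_j$ be the average of the first $j$ payoffs of Arm$_1$, and $Y_s$ the average of the first $s$ payoffs of Arm$_2$. We call $j$ the *column* and $s$ the *row*.

A set $O$ of sites $(j,s)$ defines a *staircase* by
$$w_1=1,\qquad w_{j+1}=w_j+\mathbf 1\{(j,w_j)\in O\}.$$
Its version $w^{(m)}$ has $w^{(m)}_j=j$ for $j\le m$ and obeys the same recursion afterwards. Since steps are $0$ or $1$, induction shows that enlarging $O$ or $m$ can only raise the staircase. We need two staircases in particular:

- $u^+$, for the set $\{(j,s):X_{j+1}\le Y_s\}$, with final height $U=u^+_\infty$;
- $u^-$, for the set $\{(j,s):\max(X_j,X_{j+1})<Y_s\}$.

We use four standard facts.

**(F1)** By the moment assumptions and the Paley–Zygmund inequality, there is $\delta=\delta(M)\in(0,1)$ with the following property. Arm$_1$ pays less than $\mu_1-\delta$ with probability at least $\delta$, and Arm$_2$ pays at least $\mu_2$ with probability at least $\delta$.

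**(F2)** Doob's inequality for reverse martingales, with twelfth moments, gives $\mathbb P(\sup_{j\ge n}|X_j-\mu_1|\ge x)\lesssim(nx^2)^{-6}$, and likewise for $Y$. In particular,
$$\mathbb P(U>n)\lesssim(n\Delta^2)^{-6}.\tag{3}$$

**(F3)** By Skorokhod embedding, we may realize the tapes together with a standard planar Brownian motion $W=(W_1,W_2)$ in a filtration $(\mathcal F_t)$. Put
$$\hat X(t)=\mu_1+W_1(t)/t,\qquad\hat Y(s)=\mu_2+\sigma W_2(s)/s.$$
There are failure events $F_l\in\mathcal F_{4l}$ with $\mathbb P(F_l)\lesssim l^{-22}$ such that, outside $F_l$:

- $X_l$, $X_{l+1}$ and all $\hat X(t)$ with $t\in[l,l+1]$ are within $l^{-2/3}$ of $\hat X(l)$;
- the corresponding statement holds for $Y$ and $\hat Y$.

Indeed, the embedding times have i.i.d. increments of mean one, with every moment bounded in terms of $M$. So the $l$th time is within $l^{0.6}$ of $l$, except with probability $\lesssim l^{-22}$. Brownian oscillations over such a window have Gaussian tails at scale $l^{0.3}\ll l^{1/3}$. For measurability, include in $F_l$ the event that either $(l+1)$st embedding time exceeds $4l$.

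**(F4)** Increasing events of independent random variables are positively correlated [9]. The same is true of events that increase with the paths of independent Brownian motions [3]. We call both statements *Harris's inequality*, and apply them after reversing the sign of Arm$_1$. All our staircases increase with Arm$_2$'s payoffs and decrease with Arm$_1$'s.

### 3.2 The budget rule stays below $u^+$

**LEMMA 3.1.** *If $B<1$, then $R(\pi_B)\le\Delta T$. If $B\ge1$, then*
$$R(\pi_B)\lesssim c+(c+\Delta)\,\mathbb E\min\{U-1,B\}.$$

**Proof.** If $B<1$, the rule never teaches. Suppose $B\ge1$.

While $n_2\le B$, every mistake immediately follows a lesson. So there is at most one mistake per column, and a mistake at $(j+1,s)$ requires $X_{j+1}\le Y_s$. By induction, $n_2\le u^+_{n_1}$ up to and including the moment when $n_2$ first exceeds $B$.

If $U\le B$, there are therefore at most $U-1$ mistakes. If $U>B$, mistakes cost at most $\Delta T=(c+\Delta)B$, and $U-1\ge B/2$. In both cases mistakes cost at most $2(c+\Delta)\min\{U-1,B\}$.

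It remains to count lessons. By (F2), the expected number of columns with $X_j<\mu_1-\delta$ is bounded. A lesson given from any other column strictly lowers $\bar x_1$ with conditional probability at least $\delta$, by (F1), and it is then followed by a mistake. At most $\min\{U-1,B\}$ mistakes follow lessons. So the expected number of lessons is $\lesssim1+\mathbb E\min\{U-1,B\}$. □

### 3.3 No teacher gets below $u^-$

**LEMMA 3.2.** *Let $\Delta\le\delta$. Then $R^*\gtrsim\Delta$. Moreover, for each integer $L\ge1$ there is $n_0=n_0(M,L)$ such that, if $n_0\le n\le\Delta^{-2}$ and $2(L+1)n\le T$, then*
$$R^*\gtrsim\min\{\Delta T,(c+\Delta)n\}\;\mathbb P(u^-_{Ln}\ge n).$$
*The constant here may depend on $L$.*

**Proof.** Fix any play. Let $d_j$ be the value of $n_2$ when $n_1$ moves from $j$ to $j+1$. We claim that $d_j\ge u^-_j$ whenever $d_j$ is defined.

Suppose the first violation is at $j+1$. Then $d_j=d_{j+1}=u_j^-=:s$, and $X_j,X_{j+1}<Y_s$. The learner would make neither of these two pulls of Arm$_1$, so the teacher made both. But the learner moved between them and increased $n_1$ or $n_2$. This contradiction proves the claim.

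Now consider the event
$$V=\{X_j<\mu_2-C/\sqrt n<Y_s\ \text{ for all }Ln\le j\le(L+1)n\text{ and }s\ge n\}.$$
By (F2), we can fix $C$ so that the condition on $Y$ has probability at least $\frac12$. Since $\Delta\le n^{-1/2}$, (F3) and Brownian scaling bound the probability of the condition on $X$ away from zero for $n\ge n_0$. Harris's inequality gives
$$\mathbb P(V,\ u^-_{Ln}\ge n)\gtrsim\mathbb P(u^-_{Ln}\ge n).$$

On this joint event there are two cases. If play ends with $n_1\le(L+1)n$, the learner makes at least $T/2$ mistakes. Otherwise play crosses columns $Ln,\dots,(L+1)n$ in rows at least $n$. There $\bar x_1<\bar x_2$, so every such crossing is a lesson. Arm$_2$ has also been pulled at least $n-1$ times. The loss is thus at least $\min\{\Delta T/2,(c+\Delta)(n-1)\}$.

Finally, (F1) gives $\mathbb P(\max(X_1,X_2)<Y_1)\ge\delta^3$. On this event someone pulls Arm$_2$ in the first round, so $R^*\gtrsim\Delta$. □

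This argument holds tape by tape. It bounds the expected loss even of a teacher who sees all future payoffs.

### 3.4 One estimate determines the regret

Sections 4 and 5 construct $\theta=\theta(v)$ and prove the following.

**PROPOSITION 3.3.** *There are an integer $L$ and constants $n_0,\gamma>0$, depending only on $M$, such that for $\Delta\le\delta$:*

*(a) $\mathbb P(U\ge n)\lesssim n^{-\theta}e^{-\gamma\Delta^2n}+n^{-2}$ for all $n\ge1$;*

*(b) $\mathbb P(u^-_{Ln}\ge n)\gtrsim n^{-\theta}$ for $n_0\le n\le\Delta^{-2}$.*

**Proof of the regret bounds in Theorem 2.1.** Take an integer $n_0$ large enough for both Lemma 3.2 and Proposition 3.3. Put $H_0=2(L+1)n_0$ and $\Delta_0=\min\{\delta,H_0^{-1/2}\}$.

Let $\Delta\le\Delta_0$. For $B\ge1$, summing (a) gives $\mathbb E\min\{U-1,B\}\lesssim H^{1-\theta}$. For $B<1$, we have $\Delta T=(c+\Delta)H$. Lemma 3.1 therefore gives the upper bound in (1).

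If $H\ge H_0$, the lower bound follows from Lemma 3.2 and (b) with $n=\lfloor H/(2L+2)\rfloor$. If $H<H_0$, then $H=B$, and we need $R^*\gtrsim\Delta T$. For $T\ge H_0$, use $n=n_0$. For $T<H_0$, use $R^*\gtrsim\Delta$.

Now let $\Delta>\Delta_0$. If $B\ge1$, Lemma 3.1 and (3) give $R(\pi_B)\lesssim1+c$. If $B<1$, the last $T-1$ rounds cost at most $\Delta(T-1)<c$, and the first has bounded expected cost by (F2). □

### 3.5 The earlier heuristics lose polynomial factors

Take unit-variance normal arms and $c=1$, and consider the three heuristics of [14].

1. Never teaching has linear regret at fixed $\Delta$, because $X_1<\inf_sY_s$ with positive probability.
2. Teaching whenever $\bar x_1<\bar x_2$ advances $n_1$ in every round and gives a lesson before every mistake. Apply the claim in Lemma 3.2 and Proposition 3.3(b) with $n=\lfloor T/L\rfloor$. For small $\Delta$ and large $T$, the regret is $\gtrsim T^{1-\theta(1)}$.
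3. Teaching only when it would pay in a one-round game never teaches if $\Delta\le c$. It too has linear worst-case regret.

Each falls short of the optimal rate $T^{2(1-\theta(1))/3}$ by a power of $T$.

## 4. NORMAL DISTRIBUTION ARMS

In this section we use the normal tapes $\hat X,\hat Y$ and allow small fractional pulls. For $1/\varepsilon\in\mathbb N$, define the *fine staircase* on the grid $t=1,1+\varepsilon,\dots$ by
$$\varphi_\varepsilon(1)=1,\qquad\varphi_\varepsilon(t+\varepsilon)=\varphi_\varepsilon(t)+\varepsilon\,\mathbf 1\{\hat Y(\varphi_\varepsilon(t))\ge\hat X(t)\},$$
and interpolate linearly.

### 4.1 Two arms reduce to one clock

Put $b=1+v$ and
$$f(\rho)=\frac{v\rho^2}{v+(\rho-1)^2}\qquad(1\le\rho\le b).$$
Extend $f$ by $1$ to the left and by $b$ to the right. Then $f$ is Lipschitz and nondecreasing, and $f(\rho)>\rho$ on $(1,b)$.

Under $\mathbb P_d$, let $Z$ be a Brownian motion with $Z(0)=0$ and drift $-d$. The *clock* $S$ is the absolutely continuous solution of
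$$S'(x)=f(S(x)/x)\,\mathbf 1\{Z(x)>0\},\qquad x\ge1.\tag{4}$$
We take $S(1)=b$ unless stated otherwise, and write $\rho(x)=S(x)/x$. The clock is *alive* at $x$ if $\rho(x)\ge1$.

Several properties follow directly from (4). The clock increases with $Z$ and with $S(1)$. The ratio $\rho$ never exceeds $b$, and the regions $\rho<1$ and $\rho\le1$ are absorbing. While the clock is alive and $Z>0$, the ratio does not decrease.

**LEMMA 4.1.** *Let $d=\Delta\sqrt{v/b}$, $\rho_1\in(1,b)$ and $L>v\rho_1/(\rho_1-1)$. For every $n\ge1$,*
$$\limsup_{\varepsilon\to0}\mathbb P(\varphi_\varepsilon(\infty)\ge n)\le\mathbb P_d(\rho(n)\ge1),$$
$$\liminf_{\varepsilon\to0}\mathbb P(\varphi_\varepsilon(Ln)\ge n)\ge\mathbb P_d(\rho(bn)\ge\rho_1).$$

**Proof.** We use the time change of Robbins and Siegmund [12]. The two current averages have precisions $t$ and $k=v\varphi_\varepsilon(t)$. Define
$$I=\frac{kt}{k+t},\qquad D=\hat Y-\hat X+\Delta,\qquad J=\frac{t(\hat X-\mu_1)+k(\hat Y-\mu_2)}{k+t}.$$
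Let primes denote values one step later.

If the sample sizes were deterministic, we would have $\operatorname{Var}D=1/I$ and $\operatorname{Cov}(D,D')=1/I'$. Also, $J$ would be uncorrelated with $D$, and $J'$ with both $D$ and $D'$. So $I'D'-ID$ would be $N(0,I'-I)$ and independent of $D$. Likewise $J'$ would be $N(0,1/(k'+t'))$ and independent of $(D,D')$.

The same conditional laws hold in the adaptive process, by induction. Given the differences observed so far, $J$ is $N(0,1/(k+t))$ and the next sample sizes are determined. The next step therefore has the same conditional law as in a deterministic design. Hence we may realize the successive values of $I(\hat Y-\hat X)$ as one Brownian motion with drift $-\Delta$, observed at the times $I$.

Along a flat step, $dk/dI=0$. Along a rising step,
$$\frac{dk}{dI}=\frac{v(k+t)^2}{vt^2+k^2}=f(k/I).$$
Each step increases $I$ by at most $b\varepsilon$.

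Divide $I$ and $k$ by the initial value $v/b$ of $I$. The drift becomes $-d$, and $S_\varepsilon=b\varphi_\varepsilon$ solves (4) with the sign of $Z$ read at the last grid point. Since $1/I=1/k+1/t$, it is defined on $[1,b\varphi_\varepsilon(\infty))$. It satisfies $S_\varepsilon(x)>x$ there, and $S_\varepsilon(x)-x\to0$ at a finite right endpoint.

Use the same $Z$ for all $\varepsilon$. Its zero set has measure zero, so on bounded intervals the measure of the times with a misread sign tends to zero. By Gronwall's inequality, almost surely $S_\varepsilon-S\to0$ uniformly on bounded parts of the domain.

If $\varphi_\varepsilon(\infty)\ge n$ along a subsequence, then $S_\varepsilon(n)>n$ along it, so $S(n)\ge n$. Conversely, suppose $\rho(bn)\ge\rho_1$. Then $S(x)-x$ is bounded away from zero on $[1,bn]$, so for small $\varepsilon$ the domain contains $bn$. At that point $\varphi_\varepsilon>n$ and $t=vn\rho_\varepsilon/(\rho_\varepsilon-1)\le Ln$, where $\rho_\varepsilon=S_\varepsilon(bn)/(bn)$. Fatou's lemma gives both claims. □

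The death of the clock corresponds to $t=\infty$. It means that the learner has settled on Arm$_1$ for good.

### 4.2 The clock's lifetime has a power-law tail

Let $g_a(z)=a$ for $z>0$, and $g_a(z)=-1$ otherwise. We use a theorem of Isozaki and Kotani [10]; see also [6]. For standard Brownian motion and fixed $a,C>0$,
$$\mathbb P_0\Big(\int_0^yg_a(Z(u))\,du\ge-C\ \text{ for all }y\le x\Big)\asymp x^{-\kappa(a)}\qquad(x\ge1),\tag{5}$$
with constants depending on $a$ and $C$.

We first fix some parameters. Direct calculation gives
$$a_*:=f(\sqrt b)/\sqrt b-1=\tfrac12(\sqrt b-1).$$
Let $a_1$ be the minimum of $a_*$ over $v\in[M^{-2},M^2]$. Put $a_2=a_1/2$ and $\kappa_i=\kappa(a_i)$, so that $\kappa_1<\kappa_2<\frac12$. Choose $1<\rho_0<\sqrt b<\rho_1<b$, at a small fixed distance from $1$ and $b$ respectively, so that
$$f(\rho_0)\le1+a_2,\qquad b/\rho_1\le1+a_2.$$
Finally, choose $\Lambda$ so that if $Z>0$ on $[y,\Lambda y]$ and $\rho(y)\ge\rho_0$, then $\rho(\Lambda y)\ge\rho_1$.

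**THEOREM 4.2.** *There is a number $\theta=\theta(v)$ such that, for $x\ge1$ and $0\le d\le1$:*

*(a) $\mathbb P_0(\rho(x)\ge1)\asymp\mathbb P_0(\rho(x)\ge\rho_1)\asymp x^{-\theta}$;*

*(b) $\mathbb P_d(\rho(x)\ge1)\lesssim x^{-\theta}e^{-d^2x/(4b)}$;*

*(c) $\mathbb P_d(\rho(x)\ge\rho_1)\gtrsim x^{-\theta}$ if $d^2x\le b$.*

Part (a) is the definition of the exponent in Theorem 2.1.

**Proof.** Until Step 5 the drift is zero. Let $Q_r(x)$ be the probability of being alive at $x$ when $S(1)=r$, with $Q_r(x)=1$ for $x<1$. Put $Q=Q_b$. Let $q(x)$ be the probability that $\rho(x)\ge\rho_1$ when $S(1)=\rho_1$.

We will use a *restart bound*. Suppose $Z(\tau)\le0$ and $\rho(\tau)\le r$ at a stopping time $\tau\ge1$. Then the conditional probability of being alive at $x$ is at most $2Q_r(x/\tau)$. This follows from scaling and monotonicity, because $Z(1)\ge0$ with probability $\frac12$.

*Step 1: the exponent exists.* Harris's inequality and scaling give $q(xy)\ge q(x)q(y)$.

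While $\rho\ge\sqrt b$, the function $S(u)-\sqrt b\,u$ has derivative at least $\sqrt b\,g_{a_1}(Z)$. Start from $\rho_1$, require $Z(1)\ge0$, and apply (5) to the later increments. With probability $\gtrsim x^{-\kappa_1}$, the ratio stays above $\sqrt b$ until $x$. By Harris's inequality, also requiring $Z>0$ on $[\max(1,x/\Lambda),x]$ costs a constant factor. This forces $\rho(x)\ge\rho_1$. Thus $q(x)\gtrsim x^{-\kappa_1}$, and so
$$q(y)\lesssim(x/y)^{\kappa_1}q(x)\qquad(1\le y\le x).\tag{6}$$
By Fekete's lemma, $\theta=\lim_{x\to\infty}-\log q(x)/\log x$ exists. Moreover $\theta\le\kappa_1$ and $q(x)\le x^{-\theta}$.

*Step 2: $Q\asymp q$.* Clearly $q\le Q$.

First start from $\rho_1$, and suppose the clock is alive at $x$. The last time up to $x$ at which $\rho\ge\rho_0$ lies in $[y,2y)$ for some power of two $y\le x$. The probability that $\rho\ge\rho_0$ somewhere in $[y,2y]$ is $\lesssim q(2\Lambda y)$. To see this, apply Harris's inequality with the event that $Z>0$ on $[y,2\Lambda y]$.

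If $4y\le x$, then $Z\le0$ at that last time. Let $\tau$ be the first time in $[y,2y]$ with $\rho\ge\rho_0$ and $Z\le0$. On $[2y,x]$, the function $S(u)-u$ is nonnegative, starts at no more than $2vy$, and has derivative at most $g_{a_2}(Z)$. Hence
$$\int_\tau^ug_{a_2}(Z)\ge-(2v+1)y\qquad(\tau\le u\le x).$$
By (5) and scaling, this has conditional probability $\lesssim(y/x)^{\kappa_2}$ given the past at $\tau$. Summing over powers of two and using (6),
$$Q_{\rho_1}(x)\lesssim\sum_{y\le x}q(2\Lambda y)(y/x)^{\kappa_2}\lesssim q(2\Lambda x)\sum_{y\le x}(y/x)^{\kappa_2-\kappa_1}\lesssim q(2\Lambda x).$$
Since $Q_{\rho_1}$ is nonincreasing, $Q_{\rho_1}\lesssim q$.

Now start from $b$, and let $\tau$ be the first time at which $\rho=\rho_1$. Then $Z(\tau)\le0$. Before $\tau$, the positive function $S(u)-\rho_1u$ has derivative at most $\rho_1g_{a_2}(Z)$. So (5) gives $\mathbb P_0(\tau\ge y)\lesssim y^{-\kappa_2}$. By the restart bound and (6), again summing over powers of two,
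$$Q(x)\lesssim x^{-\kappa_2}+\sum_{y\le x/2}y^{-\kappa_2}\,q\big(x/(2y)\big)\lesssim q(x).$$
In particular, (6) also holds for $Q$.

*Step 3: survival does not push $Z$ far up.* We claim that
$$\mathbb E_0[Z(x)^+;\ \rho(x)\ge1]\lesssim\sqrt x\,Q(x).\tag{7}$$
Brownian motion killed at zero is a martingale. So paths that are positive throughout $[1,x]$ contribute at most $\mathbb E_0Z(1)^+\le1$.

For any other path, the last time in $[1,x]$ with $Z\le0$ lies in some dyadic interval $[y,2y)$. Put $y'=\min(2y,x)$. By the same martingale property, these paths contribute at most
$$\mathbb E_0[Z(y')^+;\ \rho(y)\ge1,\ Z\le0\text{ somewhere in }[y,y']].$$
Stopping at the first such time bounds this by $\sqrt y\,Q(y)$. Sum over $y$, using (6) and $\kappa_1<\frac12$, to obtain (7).

*Step 4: the matching lower bound.* Let $\tau$ be the first time at or after $x$ with $Z\le0$. The reflection principle and (7) give
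$$\mathbb P_0(\rho(x)\ge1,\ \tau\ge ux)\lesssim u^{-1/2}Q(x)\qquad(u\ge1).$$
By the restart bound and (6),
$$Q(xy)\lesssim Q(x)\sum_{u=1,2,4,\dots}u^{-1/2}\,Q\big(y/(2u)\big)\lesssim Q(x)Q(y).$$
So $CQ$ is submultiplicative for some constant $C$. Letting $m\to\infty$ in $CQ(x^m)\le(CQ(x))^m$ gives $CQ(x)\ge x^{-\theta}$. Both probabilities in (a) lie between $q(x)$ and $Q(x)$, so (a) follows.

*Step 5: drift.* At a bounded stopping time $\tau$, the density of $\mathbb P_d$ with respect to $\mathbb P_0$ is $\exp(-dZ(\tau)-d^2\tau/2)$.

For (b), we may assume $x\ge2b$. A clock alive at $x$ was alive at $x/(2b)$, when $S\le x/2$. So $Z\ge0$ at some time in $[x/(2b),x]$. At the first such time the density is at most $e^{-d^2x/(4b)}$, which gives (b).

For (c), take $\tau=x$ and apply Jensen's inequality conditionally on $\rho(x)\ge\rho_1$. By (7) and (a), the conditional mean of $dZ(x)$ is bounded above by a constant. □

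### 4.3 The exponent varies with the variance ratio

**THEOREM 4.3.** *The bounds (2) hold. For sufficiently close $v,v'\in[M^{-2},M^2]$,*
$$|\theta(v)-\theta(v')|\lesssim\frac1{\log(1/|v-v'|)}.$$

**Proof.** *Continuity.* Drive both clocks with the same $Z$. By Gronwall's inequality, they differ at $x$ by at most $C|v-v'|x^C$. Take $x$ to be a small constant times $|v-v'|^{-1/C}$. If either clock has ratio at least its $\rho_1$ at $x$, the other is alive. Theorem 4.2(a) then gives $x^{-\theta(v)}\asymp x^{-\theta(v')}$, which is the claim.

*Upper bound.* Run Step 1 above with $a_*$ in place of $a_1$.

*Strict lower bound.* Define a faster clock by $\tilde S(1)=b$ and $\tilde S'=b\,\mathbf 1\{Z>0\}$. Then $\tilde S-S$ is nonnegative and nondecreasing. By (5), the event $A_x=\{\tilde S(u)\ge u\text{ on }[1,x]\}$ has probability $\lesssim x^{-\kappa(v)}$.

By Theorem 4.2(a), Harris's inequality and (7), there is a constant $C$ such that
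$$\mathbb P_0(\rho(y)\ge\rho_1,\ 0\le Z(y)\le C\sqrt y)\gtrsim y^{-\theta}.$$
From such a state, consider the following pattern of signs for $Z$.

1. Negative until $\rho=\sqrt b$.
2. Positive until time has doubled. Here $\rho$ stays bounded away from $b$, so $\tilde S-S$ gains at least $4\eta y$ for a small constant $\eta>0$.
3. Negative until $S(u)-u=-2\eta y$.
4. Positive until time $\Gamma y$, for a large constant $\Gamma$.

Under this pattern $S$ dies, while $\tilde S(u)-u\ge2\eta y$ throughout.

For any fixed $\eta'>0$, Brownian motion follows the pattern outside a set of times of measure $\eta'y$, and ends positive, with probability bounded below. The bound is uniform in the state, since the three switching times can be rounded to a finite grid. For small $\eta'$, Gronwall's inequality shows that $S$ still dies by time $\Gamma y$, while $\tilde S(u)-u\ge\eta y$ on $[y,\Gamma y]$. By (5), $A_x$ then holds with conditional probability $\gtrsim(x/y)^{-\kappa(v)}$.

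The events constructed for $y=\Gamma^j$ are disjoint, because $S$ dies in different intervals. Therefore
$$\sum_{j\ge0:\ \Gamma^{j+1}\le x}\Gamma^{-j\theta}(x/\Gamma^j)^{-\kappa(v)}\lesssim x^{-\kappa(v)}.$$
Letting $x\to\infty$ shows that $\sum_j\Gamma^{j(\kappa(v)-\theta)}$ converges. Hence $\theta>\kappa(v)$. □

## 5. DISCRETE AND OTHER NON-NORMAL ARMS

We now return to whole pulls and general payoffs. The events of interest have polynomially small probability, and they depend on the first few pulls, where a normal approximation is poor. We show that the approximation nevertheless costs only a constant factor.

Fix $\Delta\le\delta$, an integer $n\le\Delta^{-3}$, and $N\in\mathbb N\cup\{\infty\}$. Say that a staircase $w$ *succeeds* if $w_N\ge n$. For real $\lambda$, define
$$G_\lambda=\{(j,s):\hat Y(s)-\hat X(j)+\lambda s^{-2/3}\ge0\}.$$
Let $E(\lambda,m)$ be the event that the version $w^{(m)}$ of its staircase succeeds. Put $p_\lambda=\mathbb P(E(\lambda,1))+n^{-2}$. Constants in this section may depend on $\lambda$, but not on $n$, $N$ or $\Delta$.

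### 5.1 Small errors cost a constant factor

**LEMMA 5.1.** *For fixed $\lambda\ge0$ and every integer $m\ge1$:*

*(a) $\mathbb P(E(\lambda,m))\lesssim m^3p_\lambda$;*

*(b) $p_{-\lambda}\asymp p_0\asymp p_\lambda$;*

*(c) $\mathbb P(A\cap E(\lambda,m))\lesssim m^9\,\mathbb P(A)^{1/2}\,p_0$ for every $A\in\mathcal F_m$.*

**Proof.** (a) If $m\ge\Delta^{-2}$, then $m^3n^{-2}\ge1$ and there is nothing to prove. Otherwise consider the event that $\hat X\le\mu_1\le\hat Y$ on $[1,m]$.

Each of its two independent conditions has probability $\gtrsim m^{-1/2}$. Without drift, this is the reflection principle. The drift costs a constant factor by the argument of Step 5, because $\Delta^2m\le1$ and $\mathbb E[W_2(m)\mid W_2>0\text{ on }[1,m]]\lesssim\sqrt m$.

On this event $w=w^{(m)}$. Harris's inequality gives $\mathbb P(E(\lambda,1))\gtrsim m^{-1}\mathbb P(E(\lambda,m))$.

(b) By monotonicity, it suffices to prove $p_{-\lambda}\gtrsim p_\lambda$. Write $E=E(\lambda,1)$. We may assume $\mathbb P(E)\ge n^{-2}$. Define the tent functions
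$$h_j(s)=2^{-2j/3}\min\{s,2^{j+1}-s\}^+,\qquad h=\sum_{j\ge0}h_j.$$
Then $h(s)\ge s^{1/3}/2$ for $s\ge1$. The Wiener integral
$$\xi_j=\int h_j'\,dW_2=2^{-2j/3}\big(2W_2(2^j)-W_2(2^{j+1})\big)$$
is centered normal, with standard deviation $\|h_j'\|_2=2^{1/2-j/6}$.

The variable $\xi_j$ is independent of $W_1$ and of $W_2$ on $[2^{j+1},\infty)$. It is therefore independent of $E(\lambda,2^{j+1})$, an event that contains $E$. By (a),
$$\mathbb E\big[e^{\xi_j/\|h_j'\|_2}\,\big|\,E\big]\le e^{1/2}\,\frac{\mathbb P(E(\lambda,2^{j+1}))}{\mathbb P(E)}\lesssim8^j.$$
Jensen's inequality gives $\mathbb E[\xi_j\mid E]\lesssim(j+1)2^{-j/6}$. So $\xi=\sum_j\xi_j$ has conditional mean bounded above by a constant. Also $\|h'\|_2\lesssim1$.

Let $\beta=4\lambda/\sigma$. Adding $\beta h$ to $W_2$ maps $E$ into $E(-\lambda,1)$. The Cameron–Martin formula and Jensen's inequality now give
$$\mathbb P(E(-\lambda,1))\ge\mathbb E\big[e^{-\beta\xi-\beta^2\|h'\|_2^2/2};\ E\big]\gtrsim\mathbb P(E).$$

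(c) Let $\omega$ be a copy of $W(m)$ that is independent of everything else. For $t\ge m$, put $\tilde W(t)=W(t)-W(m)+\omega$. This process has the law of $W$ on $[m,\infty)$ and is independent of $\mathcal F_m$. Let $K=\lceil(m+|W(m)|)^3\rceil$.

The event $|\omega|\le m$ has probability bounded below, and on it $|\tilde W-W|\le K^{1/3}$. At sites with $K\le s\le j$, replacing $W$ by $\tilde W$ then changes $\hat Y(s)-\hat X(j)$ by at most $(1+M)s^{-2/3}$. Thus $E(\lambda,m)$ for $W$ implies $E(\lambda+1+M,K)$ for $\tilde W$. By (a) and (b),
$$\mathbb P(E(\lambda,m)\mid\mathcal F_m)\lesssim K^3p_0.$$
Since $\mathbb EK^6\lesssim m^{18}$, the Cauchy–Schwarz inequality finishes the proof. □

### 5.2 Only the variances matter

We need two more staircases. Let $w^+$ rise at $(j,s)$ if $\hat X(t)\le\hat Y(s')$ for *some* $(t,s')\in[j,j+1]\times[s,s+1]$. Let $w^-$ rise there if this holds for *all* such pairs. For every $\varepsilon$ and $j$,
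$$w^-_j\le\varphi_\varepsilon(j)\le w_j^+.\tag{8}$$
This follows by induction on $j$. If $w^+$ stays flat at $(j,s)$, the fine staircase cannot rise through level $s$ during $[j,j+1]$. If $w^-$ rises there, the fine staircase rises at unit speed whenever it is inside that square.

**LEMMA 5.2.** *For each $w\in\{u^+,u^-,w^+,w^-\}$, we have $\mathbb P(w\text{ succeeds})+n^{-2}\asymp p_0$.*

**Proof.** Let $O$ be the site set of $w$. By (F3), for $s\le j$ and outside $F_s\cup F_j$,
$$(j,s)\in G_{-3}\ \Longrightarrow\ (j,s)\in O\ \Longrightarrow\ (j,s)\in G_3.$$
By Lemma 5.1(c),
$$\mathbb P(F_l\cap E(3,4l))\lesssim l^{-2}p_0.\tag{9}$$

*Upper bound.* Almost surely only finitely many $F_l$ occur. If none occurs, success of $w$ implies $E(3,1)$. If $F_l$ is the last to occur, success implies $E(3,4l)$, since $w\le w^{(4l)}$. Summing (9) and using Lemma 5.1(b) gives $\mathbb P(w\text{ succeeds})\lesssim p_0$.

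*Lower bound.* If $E(-3,1)$ holds and no $F_l$ with $l\ge m$ occurs, then $w^{(m)}$ succeeds. Also $E(-3,1)\subseteq E(3,4l)$ for every $l$. So (9) gives
$$\mathbb P(w^{(m)}\text{ succeeds})+n^{-2}\ge p_{-3}-Cp_0/m.$$
By Lemma 5.1(b), the right side is $\gtrsim p_0$ for some $m$ depending only on $M$.

For this $m$, the event $\{w_m=m\}$ has probability bounded below. For $u^\pm$, apply (F1) to the first $m$ payoffs of each arm. For $w^\pm$, require $\hat X<\mu_1<\hat Y$ on $[1,m]$. On this event $w=w^{(m)}$. Harris's inequality gives $\mathbb P(w\text{ succeeds})\gtrsim\mathbb P(w^{(m)}\text{ succeeds})$. □

**Proof of Proposition 3.3.** For $n>\Delta^{-3}$, part (a) follows from (3). For $n\le\Delta^{-3}$, take $N=\infty$ and $d=\Delta\sqrt{v/b}$. Lemma 5.2, (8) and Lemma 4.1 give
$$\mathbb P(U\ge n)\lesssim\mathbb P(w^-_\infty\ge n)+n^{-2}\le\mathbb P_d(\rho(n)\ge1)+n^{-2}.$$
Theorem 4.2(b) completes part (a).

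For (b), fix an integer $L$ that exceeds $v\rho_1/(\rho_1-1)$ for all permitted $v$, and take $N=Ln$. The same three results and Theorem 4.2(c) give
$$\mathbb P(u^-_{Ln}\ge n)+n^{-2}\gtrsim\mathbb P(w^+_{Ln}\ge n)\ge\mathbb P_d(\rho(bn)\ge\rho_1)\gtrsim n^{-\theta}.$$
Since $\theta<\frac12$, the term $n^{-2}$ can be absorbed for $n\ge n_0$. □

Together with Theorem 4.3, this completes the proof of Theorem 2.1.

## 6. MORE THAN THREE ARMS

Now let the learner choose among Arm$_1,\dots,$Arm$_z$, with gaps $\Delta_i=\mu_1-\mu_i>0$ for $i\ge2$. Assume that each pair (Arm$_1$, Arm$_i$) satisfies the conditions of Section 2. Assume also that the learner breaks ties by a fixed, known order.

Call the learner's favorite among Arm$_2,\dots,$Arm$_z$ the *challenger*, and put $B_i=\Delta_iT/(c+\Delta_i)$. The budget rule becomes:

> If the challenger is Arm$_i$, pull Arm$_1$ when $\bar x_1\le\bar x_i$ and $n_i\le B_i$. Otherwise pull Arm$_*$.

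**THEOREM 6.1.** *Let $\psi_i$ be the right side of (1) for the pair (Arm$_1$, Arm$_i$) if $\Delta_i\le\Delta_0$, and let $\psi_i=1+c$ otherwise. The regret of the rule is $\lesssim\sum_{i\ge2}\psi_i$. For fixed $z\ge2$, fixed $c>0$, and fixed centered distributions of equal variance, the supremum of $R^*$ over all gaps is $\Theta(T^{\alpha(1)})$.*

**Proof.** The teacher's move never changes the challenger. So, while $n_i\le B_i$, the learner pulls Arm$_i$ only immediately after a lesson. The induction in Lemma 3.1 then bounds $n_i$ by the staircase $u^+$ of this pair. The cost of pulls of Arm$_i$ is therefore $\lesssim\psi_i$, exactly as in Sections 3.2 and 3.4.

A lesson from a column with $X_j\ge\mu_1-\delta$ is followed, with conditional probability at least $\delta$, by a pull of a challenger that is within its budget. Summing over challengers bounds the cost of lessons by a constant times $c+\sum_i\psi_i$. Lessons occur only if some $B_i\ge1$, and then $c\lesssim\psi_i$. This proves the first claim, and with it the upper bound $O(zT^{\alpha(1)})$.

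For the lower bound, fix $T$, take $\Delta_2=\Delta_0T^{-1/3}$, and let $\Delta_3,\dots,\Delta_z\to\infty$. With probability tending to one, every sample average that these arms can reach is below every one that Arm$_1$ can reach. The learner then never pulls them, whatever the teacher does. The tape-by-tape argument of Lemma 3.2 applies unchanged. □

## 7. RELATED WORK

The model is due to Stone and Kraus [14] and is developed further in [15]. An earlier teacher–learner setting appears in the work of Brafman and Tennenholtz [7]. Barrett and Stone [5] extend the bandit model to discounted infinite horizons. Barrett et al. [4] add limited communication and uncertainty about the teammates. The bandit papers in this line study the structure or computation of optimal policies. We know of no regret rate or constant-factor guarantee among them. Our rule is the second heuristic of [14] with a stopping budget. The budget follows the break-even principle familiar from competitive analysis [11].

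Walsh and Goschin [16] observe that a teacher of noisy concepts, including bandit payoffs, can save samples by stopping when the empirical average is favorable. Their goal is to teach the payoff model, and the teacher controls the sampling. Here the learner keeps sampling the rival arm during teaching, and this race produces the exponent. In the assistive bandit of Chan et al. [8], the assisting agent observes no rewards and must infer preferences from its partner.

Greedy bandit learners without a teacher are analyzed by Banihashem et al. [2], who prove general learning failures. Zhou, Li and Wang [17] give finite-horizon regret bounds for regularized greedy rules. Neither work considers an informed teammate who pays to intervene.

Our proofs draw on three ideas from probability. The time change in Lemma 4.1 is due to Robbins and Siegmund [12]. Estimate (5), which treats clocks of constant speed, is due to Isozaki and Kotani [10] and is extended by Berger, Béthencourt and Tardif [6]. The speed of our clock depends on its own reading, so these results supply comparison bounds only. Aurzada and Dereich [1] use strong approximation and Cameron–Martin shifts to study the universality of persistence exponents. Section 5 follows that approach, and uses the tent decomposition to keep the losses constant.

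## 8. DISCUSSION AND CONCLUSION

We have determined, up to constant factors, what a team loses when its informed member must teach a greedy partner by example. The teacher needs only the means and the horizon to achieve this value, and even knowledge of future payoffs would reduce its expected loss by at most a constant factor. With equal variances, a fixed positive teaching cost and a long horizon, the loss grows as $\Delta^{-2(1-\theta(1))}$. This power lies between $1.27$ and $1.5$, well below the power $2$ required to distinguish the arms statistically.

Several questions remain. We characterize $\theta(v)$ by equation (4) and bound it, but we have no closed form. Our constants are not explicit. The guarantee applies to play that starts from one observation per arm, so it does not give the exactly optimal action in an arbitrary state. With many arms, the sharp dependence on $z$ is open. Finally, the staircase comparison in Lemma 3.2 uses only that each arm's score depends on that arm's own record. It may therefore help to price teaching for other kinds of teammates.
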